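# A SHORT PROOF OF EXISTENCE AND CONVERGENCE FOR GENERALIZED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Jeong's existence and convergence theorems for generalized set-valued mixed variational inequalities in a real Hilbert space. The hypotheses are his: strong monotonicity and Lipschitz conditions on the data, with the distance $\sup\|a-b\|$ between sets, a Lipschitz condition on the resolvents, and a smallness condition on the constants. One inner product identity shows that the associated fixed point mapping is a contraction. Existence, uniqueness and the convergence of the iterative and perturbed algorithms all follow from this estimate, which holds under a strictly weaker smallness condition.

*Key words and phrases:* mixed variational inequality, resolvent operator, contraction, perturbed algorithm.

## 1. Introduction

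Hassouni and Moudafi [2] treated mixed variational inequalities by turning them into fixed point equations for a resolvent, and Ding [1] applied the method to set-valued quasivariational inclusions. Jeong [3] extended Ding's problem. Under strong monotonicity, Lipschitz and smallness assumptions, he proved that a solution exists and that an Ishikawa type algorithm and a perturbed proximal point algorithm converge to it strongly. His proof uses the nonexpansiveness of the resolvent, a set-valued fixed point theorem of Siddiqi and Ansari, and a chain of triangle inequalities which is carried out four times.

In this paper we prove these three theorems from a single estimate, using two observations. The first is that the Lipschitz condition of [3] forces the set-valued data to be single-valued. Observations of this kind are not new: Liu and Li [4] made one for monotone mappings that are Lipschitz in the Hausdorff metric.

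The second observation shortens the argument that remains in the single-valued case. The usual argument, as in [1, 2, 3], derives from the monotonicity of a subdifferential that its resolvent $J$ is nonexpansive. It then splits off the term $x-g(x)$ twice, once outside $J$ and once inside. We instead write the fixed point mapping as $p+J(q-p)$. One identity leads from monotonicity to the fact that this expression is nonexpansive in the *pair* $(p,q)$. Neither splitting is needed, and a contraction constant of the form $\mu+2r+s$ becomes $\mu+\sqrt{r^2+s^2}$.

The inequality involved, Lemma 2.1, is a reformulation of the firm nonexpansiveness of resolvents, which goes back to Minty [5] and Moreau [6]. The closest use of it known to us concerns moving sets, whose projections have the form $p+P_K(q-p)$. Nesterov and Scrimali [7, Lemma 3.2] estimate the dependence on $p$ for fixed $q$; see also Wachsmuth [8]. Our contribution is to apply the joint estimate to the problem of [3]. Apart from the existence of the resolvent, which the statements presuppose, the only theorem we quote is the Banach contraction principle.

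## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. Let $N:H\times H\to H$ and $g:H\to H$ be mappings, and let $T,A:H\to2^H$ have nonempty values. Let $\phi:H\times H\to\mathbb R\cup\{+\infty\}$ be such that every $\phi(\cdot,y)$ is proper, convex and lower semicontinuous. The problem of [3] is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ with

$$\langle N(u,v),y-g(x)\rangle+\phi(y,x)\ge\phi(g(x),x),\qquad\forall y\in H.\tag{2.1}$$

**Special cases.** The choice $N(u,v)=u-v$ gives the problem of [1]. If $\phi(\cdot,x)$ is the indicator function of a nonempty closed convex set $K(x)$, then (2.1) is a quasivariational inequality.

DEFINITION 2.1. Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\rho>0$. We write $\xi\in\partial f(a)$ if $f(b)\ge f(a)+\langle\xi,b-a\rangle$ for all $b\in H$. For each $z\in H$ there is exactly one $a\in H$ with $z-a\in\rho\,\partial f(a)$, namely the minimizer of $\rho f+\frac12\|\cdot-z\|^2$ (see [6]). The mapping $J_\rho^{\partial f}:z\mapsto a$ is the *resolvent* of $\partial f$.

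The next three definitions are those of [3]. All constants in them are positive.

DEFINITION 2.2. $N$ is *$\alpha$-strongly monotone and $\beta$-Lipschitz in the first argument* if

$$\langle N(u_1,w)-N(u_2,w),x_1-x_2\rangle\ge\alpha\|x_1-x_2\|^2,\qquad\|N(u_1,w)-N(u_2,w)\|\le\beta\|u_1-u_2\|$$

whenever $x_i,w\in H$ and $u_i\in T(x_i)$. It is *$\gamma$-Lipschitz in the second argument* if $\|N(w,v_1)-N(w,v_2)\|\le\gamma\|v_1-v_2\|$ whenever $x_i,w\in H$ and $v_i\in A(x_i)$.

DEFINITION 2.3. $T$ is *$\delta$-Lipschitz* if

$$\sup\{\|a-b\|:a\in T(x),\ b\in T(y)\}\le\delta\|x-y\|,\qquad\forall x,y\in H.$$

Note that the left side is not the Hausdorff distance.

DEFINITION 2.4. $g$ is *$\lambda$-strongly monotone and $\sigma$-Lipschitz* if, for all $x,y\in H$,

$$\langle g(x)-g(y),x-y\rangle\ge\lambda\|x-y\|^2,\qquad\|g(x)-g(y)\|\le\sigma\|x-y\|.$$

LEMMA 2.1. *Let $f$ and $\rho$ be as in Definition 2.1. For $p_i,q_i\in H$, $i=1,2$, put $w_i=p_i+J_\rho^{\partial f}(q_i-p_i)$. Then*

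$$\|w_1-w_2\|^2\le\|p_1-p_2\|^2+\|q_1-q_2\|^2.$$

PROOF. Put $w=w_1-w_2$, $p=p_1-p_2$ and $q=q_1-q_2$. By definition, $q_i-w_i\in\rho\,\partial f(w_i-p_i)$. Testing each of these two subgradient inequalities at the other point and adding gives $\langle w-p,w-q\rangle\le0$. The lemma follows from the identity

$$\|w\|^2+\|w-p-q\|^2=\|p\|^2+\|q\|^2+2\langle w-p,w-q\rangle.\qquad\square$$

## 3. Main Results

Fix $\rho>0$ and write $J_x=J_\rho^{\partial\phi(\cdot,x)}$. We use the following conditions.

- **(C1)** $T$ is $\delta$-Lipschitz and $A$ is $\eta$-Lipschitz.
- **(C2)** $N$ is $\alpha$-strongly monotone and $\beta$-Lipschitz in the first argument and $\gamma$-Lipschitz in the second, and $g$ is $\lambda$-strongly monotone and $\sigma$-Lipschitz.
- **(C3)** There is $\mu\ge0$ such that $\|J_x(z)-J_y(z)\|\le\mu\|x-y\|$ for all $x,y,z\in H$.

THEOREM 3.1. *Under (C1), the mappings $T$ and $A$ are single-valued. Put $B(x)=N(T(x),A(x))$ and*

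$$F(x)=x-g(x)+J_x\big(g(x)-\rho B(x)\big).\tag{3.1}$$

*Then $(x,u,v)$ solves (2.1) if and only if $u=T(x)$, $v=A(x)$ and $F(x)=x$.*

PROOF. Taking $y=x$ in Definition 2.3 shows that $T(x)$ and $A(x)$ have diameter zero. By Definition 2.1, both (2.1) and $F(x)=x$ then say that $-B(x)\in\partial\phi(\cdot,x)(g(x))$. $\square$

Under (C1) the selections allowed in the algorithms of [3] are therefore unique, and the algorithms read as follows. In each, $x_0\in H$ is arbitrary.

**Algorithm 3.1.** Given $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$, let

$$y_n=(1-\beta_n)x_n+\beta_nF(x_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nF(y_n),$$

and let $u_n=T(y_n)$, $v_n=A(y_n)$.

**Algorithm 3.2.** Let $x_{n+1}=F(x_n)$, $u_n=T(x_n)$, $v_n=A(x_n)$. This is Algorithm 3.1 with $\alpha_n=1$ and $\beta_n=0$.

**Algorithm 3.3.** Let $\phi_n:H\times H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous in the first variable, and let $e_n\in H$. Define $F_n$ by (3.1) with $\phi_n$ in place of $\phi$, and let

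$$x_{n+1}=F_n(x_n)+e_n,\qquad u_n=T(x_n),\qquad v_n=A(x_n).$$

To state the smallness conditions, put

$$r=\sqrt{1-2\lambda+\sigma^2},\qquad t=\sqrt{1-2\rho\alpha+\rho^2\beta^2\delta^2},\qquad\kappa=\mu+\sqrt{r^2+(t+\rho\gamma\eta)^2}.$$

Under (C1) and (C2) the radicands are nonnegative, as (3.3) below shows. With

$$k=\mu+2r,\qquad m=\alpha-(1-k)\gamma\eta,\qquad D=\beta^2\delta^2-\gamma^2\eta^2,$$

condition (3.6) of [3] is

$$m>\sqrt{k(2-k)D},\qquad\Big|\rho-\frac mD\Big|<\frac{\sqrt{m^2-k(2-k)D}}{D},\qquad\rho\gamma\eta<1-k.\tag{3.2}$$

(The statement in [3] prints $\nu$ for $\mu$ in the definition of $k$; its proof uses $\mu$.)

THEOREM 3.2. *Assume (C1)–(C3). Then $F$ is $\kappa$-Lipschitz. If $\kappa<1$, and in particular if (3.2) holds, then (2.1) has exactly one solution $(x^*,u^*,v^*)$.*

PROOF. Put $p(x)=x-g(x)$ and $q(x)=x-\rho B(x)$, so that

$$F(x)=p(x)+J_x\big(q(x)-p(x)\big).$$

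Fix $x,y\in H$, and let $h=x-y$ and $b=N(T(x),A(x))-N(T(y),A(x))$. By (C1) and (C2),

$$\langle b,h\rangle\ge\alpha\|h\|^2,\qquad\|b\|\le\beta\delta\|h\|,\qquad\|B(x)-B(y)-b\|\le\gamma\eta\|h\|.$$

Expanding the squares gives

$$\|p(x)-p(y)\|^2\le(1-2\lambda+\sigma^2)\|h\|^2,\qquad\|h-\rho b\|^2\le(1-2\rho\alpha+\rho^2\beta^2\delta^2)\|h\|^2.\tag{3.3}$$

Thus $\|p(x)-p(y)\|\le r\|h\|$ and $\|q(x)-q(y)\|\le(t+\rho\gamma\eta)\|h\|$. The point $p(y)+J_x(q(y)-p(y))$ lies within $\sqrt{r^2+(t+\rho\gamma\eta)^2}\,\|h\|$ of $F(x)$ by Lemma 2.1, and within $\mu\|h\|$ of $F(y)$ by (C3). Hence

$$\|F(x)-F(y)\|\le\kappa\|x-y\|.\tag{3.4}$$

If $\kappa<1$, the Banach contraction principle gives a unique fixed point $x^*$ of $F$, and Theorem 3.1 gives the unique solution $(x^*,T(x^*),A(x^*))$.

Finally, suppose that (3.2) holds. Its middle inequality forces $D>0$, and squaring it yields

$$0>D\rho^2-2m\rho+k(2-k)=t^2-(1-k-\rho\gamma\eta)^2.$$

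By the last inequality of (3.2), $t<1-k-\rho\gamma\eta$. Therefore $\kappa\le k+t+\rho\gamma\eta<1$. $\square$

THEOREM 3.3. *Assume (C1)–(C3), and assume (3.2) or merely $\kappa<1$. Then the sequences $x_n,u_n,v_n$ of Algorithm 3.1 converge strongly to $x^*,u^*,v^*$, respectively.*

PROOF. By (3.4), $\|y_n-x^*\|\le\|x_n-x^*\|$, and so

$$\|x_{n+1}-x^*\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-x^*\|\le e^{-(1-\kappa)(\alpha_0+\cdots+\alpha_n)}\|x_0-x^*\|\to0.$$

Thus $x_n\to x^*$ and $y_n\to x^*$, and (C1) gives $u_n\to u^*$ and $v_n\to v^*$. $\square$

THEOREM 3.4. *Assume (C1) and (C2), and let every $\phi_n$ satisfy (C3) with the same $\mu$. Assume (3.2) or merely $\kappa<1$. Suppose that $\|e_n\|\to0$ and that $J_\rho^{\partial\phi_n(\cdot,y)}(z)\to J_y(z)$ strongly for all $y,z\in H$. Then (2.1) has exactly one solution $(x^*,u^*,v^*)$, and the sequences $x_n,u_n,v_n$ of Algorithm 3.3 converge strongly to $x^*,u^*,v^*$, respectively.*

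PROOF. Condition (C3) passes to the limit, so Theorem 3.2 applies to $\phi$ as well as to every $\phi_n$. In particular, the solution exists and is unique, and each $F_n$ is $\kappa$-Lipschitz. Since $F_n(x^*)\to F(x^*)=x^*$, the numbers $d_n=\|x_n-x^*\|$ satisfy

$$d_{n+1}\le\kappa d_n+\varepsilon_n,\qquad\varepsilon_n=\|F_n(x^*)-x^*\|+\|e_n\|\to0.$$

By induction, $d_n\le\max\{d_0,\ \sup_j\varepsilon_j/(1-\kappa)\}$. Hence $\limsup d_n$ is finite and at most $\kappa\limsup d_n$, so it is zero. By (C1), $u_n\to u^*$ and $v_n\to v^*$. $\square$

REMARK 3.1. Theorems 3.2–3.4 contain the theorems of [3] with the same numbers. The assumption $g(H)\cap\operatorname{dom}\partial\phi(\cdot,y)\ne\emptyset$ made there is not needed.

REMARK 3.2. The condition $\kappa<1$ is strictly weaker than (3.2). Take $H=\mathbb R$, $T=A=I$, $g(x)=x/2$, $N(u,v)=u+v/10$, $\phi(x,y)=|x|$ and $\rho=1$. The best constants give $\mu=t=0$, $r=1/2$ and $\kappa=\sqrt{26}/10<1$. On the other hand, every admissible choice of constants has $\lambda\le1/2\le\sigma$. Hence $k\ge1$, and (3.2) fails for every $\rho>0$.
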